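\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[margin=1.25in]{geometry}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\logit}{logit}

\begin{document}
\title{The Limits of Collective Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how well an electoral institution without transfers can perform when voters care about who wins and learn about the candidates at a mutual information cost. Suppose there are two candidates, and voters have common preferences, hold a symmetric prior and pay attention before they communicate. Then no number of voters, no voting rule and no form of deliberation yields a better decision, in any equilibrium, than \emph{one voter deciding alone}. If preferences conflict, or if voters attend once each in sequence, the winning probability responds to policies at most ten percent more than it can under one voter with the largest stake. In equilibria defined by candidates' trembles, the winner's expected policy concession therefore vanishes as attention becomes costly, uniformly over institutions. Groups do help when like-minded voters seek the one best among $M$ ex ante identical candidates. As the ratio $k$ of the stake to the attention cost grows, the sharp threshold for electing him is $\log M=e^k/k$, and voting by veto attains it.
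\end{abstract}

\section{Introduction}
In 1785, Condorcet argued that a majority of many modestly competent jurors is almost surely right. Three years later, defending the President's power of appointment, Hamilton claimed that ``one man of discernment'' is a better judge of candidates than ``a body of men of equal or perhaps even of superior discernment.'' One of his reasons was that undivided responsibility makes a person ``more interested to investigate with care'' \citep{hamilton}. Condorcet took the jurors' information as given. Hamilton asked who would bother to acquire it.

This paper asks how much attention an institution can extract from an electorate, and what that implies for policies. We start from \cite{huli}, in which privately informed candidates choose policies and voters learn about them at a cost proportional to mutual information. Their voters are expressive: each acts as if he chose the winner. In symmetric equilibria, a continuum of such voters elects the full-information winner however costly attention is, so the cost has no effect on the set of equilibrium policies. But the rational ignorance of \cite{downs} rests on the fact that a voter rarely chooses the winner. We therefore let voters care only about the outcome. Their incentives then depend on the voting rule, and we optimize over all rules and all sizes of the electorate.

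Our main finding is a \emph{one-voter bound}. Take two policy profiles, and suppose the attentive voters agree on which candidate each profile favors and have stakes of at most $\bar v$. If the marginal attention cost is $\mu$ and attention is paid before any communication, then the winning probability of a candidate exceeds its value at his unfavorable profile by at most
\[\tanh\left(\frac{\bar v}{2\mu}\right).\]
This holds for every prior, every institution without transfers and every equilibrium (Theorem \ref{thm_main}). One voter can attain the bound, and no arrangement in which two or more ballots matter does. With common preferences and a symmetric prior, the best institution is thus to let one voter decide (Corollary \ref{cor_one}).

The result does not follow from the observation that one voter is the cheapest source of any given accuracy. Members of a committee do not bear each other's costs, so together they may learn more than any of them would alone. With a lopsided prior, this does happen. The proof rests on a different constraint, in the spirit of \cite{gs}: voters pay attention only if they have influence, and they have influence only if the outcome is uncertain even when the policies are known.

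Section \ref{sec_seq} allows arbitrary preferences and sequential institutions, such as polls, roll calls and confidential consultations, in which each voter attends once. The bound survives up to a factor of $1.1$, and the factor tends to one for both small and large stakes (Theorem \ref{thm_seq}). When off-path behavior is determined by candidates' trembles, it follows that the winner's expected concession to voters is $O(1/\mu)$, uniformly over institutions and equilibria (Corollary \ref{cor_extreme}). The attention-driven extremism of Hu and Li, which in their model selects among a fixed set of equilibria, becomes a property of all equilibria.

Finally, groups are useful for dividing labor. Suppose voters gain $k\mu$ from electing the one best among $M$ ex ante identical candidates. For large $k$, one voter fails once $\log M$ is much above $k$. Voters who take turns striking out one name succeed until $\log M$ reaches $e^k/k$, and no institution moves this threshold (Theorem \ref{thm_many}).

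\subsection{Related Literature}
\paragraph{Rational ignorance} The closest earlier result is due to \cite{martinelli}. Under majority rule, with symmetric signals of costly precision, he shows that large elections can aggregate information fully if the first two derivatives of the cost vanish at zero precision. If the second derivative is positive, as it is for mutual information, accuracy stays bounded away from one. \cite{mukho} shows that larger juries can be less accurate. See also \cite{ks} and \cite{gmt} on committee size. These papers fix the voting rule or the form of the signal. We fix neither, and obtain an exact bound for every number of voters.

\paragraph{Committee design} \cite{persico}, \cite{gy} and \cite{gsz} optimize over threshold rules, simultaneous mechanisms and sequential mechanisms, respectively. Each member can buy one signal of given precision, so additional members are the only source of additional accuracy. Our voters can acquire any signal, as in \cite{sims}. To our knowledge, the optimal institution under this cost was not previously known.

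\paragraph{Electoral competition with inattentive voters} Besides \cite{huli}, \cite{mt} and \cite{lihu} study how inattention shapes policies and accountability under a given electoral rule. Our bounds apply across rules.

\paragraph{Influence} That few agents can have much influence on a public decision is known from \cite{mp} and \cite{as}, and our use of Bessel's inequality is standard in that literature. The new step is a sharp inequality that converts influence into information. The proof of Theorem \ref{thm_many} uses the special-function method of \cite{burkholder}, and voting by veto is due to \cite{mueller}.

\bigskip

Section \ref{sec_model} describes the model, and Section \ref{sec_eqm} states the one-voter bound. Section \ref{sec_seq} treats sequential institutions and many candidates, and Section \ref{sec_end} concludes. Appendix \ref{sec_proofs} contains the proofs.

\section{Baseline Model}\label{sec_model}
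\subsection{Setup}
\paragraph{Primitives} Candidates $\alpha$ and $\beta$ propose policies from finite sets $A_\alpha$ and $A_\beta$. The \emph{policy profile} $\ba=(a_\alpha,a_\beta)$ has distribution $\sigma$. There are $n$ voters. Voter $i$ privately knows his type $t_i$, which takes finitely many values and is independent of the profile and of the other types. Type $t$ obtains $u(a,t)$ if policy $a$ is implemented, so his \emph{stake} in $\beta$'s victory is
\[v(\ba,t)=u(a_\beta,t)-u(a_\alpha,t).\]
We put no restriction on $u$. Voters have \emph{common preferences} if $u$ does not depend on $t$.

\paragraph{Institution} An \emph{institution} consists of finite ballot sets $X_1,\dots,X_n$ and a rule $f:X_1\times\dots\times X_n\to[0,1]$ that gives $\beta$'s winning probability. The rule need not be monotone, anonymous or neutral. There are no transfers.

\paragraph{Voter's problem} An \emph{attention strategy} $m_i(x\mid\ba,t)$ gives the probability that type $t$ of voter $i$ casts ballot $x$ at profile $\ba$. Voters choose strategies simultaneously, and their ballots are independent given the profile. Let $g_i(x,\ba)$ be the probability that $\beta$ wins at $\ba$ if voter $i$ casts $x$ and the others follow their strategies. Type $t$ maximizes
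\[\sum_{\ba,x}\sigma(\ba)\,m_i(x\mid\ba,t)\,v(\ba,t)\,g_i(x,\ba)-\mu\cdot I(\ba;x_i\mid t_i=t),\]
where $\mu>0$ and $I$ is mutual information in natural units. He \emph{pays attention} if $m_i(\cdot\mid\ba,t)$ varies with $\ba$. A \emph{voting equilibrium} is a profile of mutually optimal strategies. We write $w(\ba)$ for the resulting probability that $\beta$ wins at $\ba$.

\paragraph{Election game} Our theorems hold for any $\sigma$. For two corollaries we let candidates choose it, as in \cite{huli}. Each candidate $c$ privately observes an independent type $t$ from a finite set and proposes a policy. He obtains $u_+(a_c,t)$ if he wins and $u_-(a_{-c},t)$ if he loses. An \emph{equilibrium of the election game} consists of candidate strategies and a function $w$ on $A_\alpha\times A_\beta$ with two properties. First, every candidate type best responds to $w$ and to his opponent's strategy. Second, $w$ is the limit of the winning probabilities in voting equilibria for full-support distributions that converge to the one the candidates induce.\footnote{Hu and Li instead let voters observe off-path profiles without error. Corollaries \ref{cor_converge} and \ref{cor_extreme} rely on the definition given here.}

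\begin{rem}
The model covers any deliberation that follows attention. If voters acquire signals and then play a finite game of debate and voting, let a ballot be a complete plan for that game. A voter can acquire a recommended plan directly, and this costs no more than the signal from which he would derive it. Every equilibrium of the larger game therefore induces a voting equilibrium.
\end{rem}

\subsection{Optimal Attention}
We use the following characterization, due to \cite{mm} and \cite{cdl}.

\begin{lem}\label{lem_logit}
Let a decision maker have a full-support prior on finitely many states $\ba$, finitely many actions $x$ and payoff $U(x,\ba)$. For a strategy $m$, let $\overline m(x)$ be the unconditional probability of $x$. If $m$ maximizes the expected payoff less $\mu$ times the mutual information, then
\begin{equation}\label{eq_logit}
m(x\mid\ba)=\frac{\overline m(x)\exp(U(x,\ba)/\mu)}{\sum_{x'}\overline m(x')\exp(U(x',\ba)/\mu)}\quad\text{for all }x,\ba.
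\end{equation}
Conversely, $m$ is optimal if it satisfies \eqref{eq_logit} and $\overline m(x)>0$ for all $x$.
\end{lem}

In a voting equilibrium, \eqref{eq_logit} holds with $U(x,\ba)=v(\ba,t)g_i(x,\ba)$. In particular, the ballots cast with positive probability are the same at all profiles in the support of $\sigma$.

\section{Equilibrium Analysis}\label{sec_eqm}
\subsection{An Illustrative Example}
\begin{example}
Voters have common preferences. There are two equally likely profiles, and the stake is $3\mu$ at one and $-3\mu$ at the other. By Lemma \ref{lem_logit}, a voter who decides alone elects the better candidate with probability $e^3/(1+e^3)\approx.953$.

Now let three voters use majority rule, and let each vote correctly with probability $x$. A voter is pivotal with probability $2x(1-x)$, so an informative symmetric equilibrium solves
\[\log\frac{x}{1-x}=6x(1-x).\]
This gives $x\approx.753$, and the majority is right with probability $.847$.

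One might hope to restore incentives by weighting ballots, granting vetoes, drawing lots after a disagreement, or holding a debate before the vote. Theorem \ref{thm_main} shows that none of these, with any number of voters, does better than the single voter.
\end{example}

\subsection{Belief Representation}\label{sec_belief}
Fix a voting equilibrium and two profiles $\ba,\ba'$ in the support of $\sigma$. Let $Y$ be the indicator that $\beta$ wins, and write
\[p=w(\ba),\qquad q=w(\ba'),\qquad D=p-q.\]
We call $D$ the \emph{responsiveness} of the election. Define the \emph{influence} of voter $i$'s ballot at the two profiles by
\[\xi_i=g_i(x_i,\ba)-p,\qquad \xi_i'=g_i(x_i,\ba')-q.\]
For a scale $b>0$ to be chosen later, let
\begin{equation}\label{eq_zeta}
\zeta_i=\frac{v(\ba,t_i)}{2b\mu}\,\xi_i,\qquad \zeta_i'=-\frac{v(\ba',t_i)}{2b\mu}\,\xi_i'
\end{equation}
if type $t_i$ of voter $i$ pays attention, and let $\zeta_i=\zeta_i'=0$ otherwise.

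Consider an observer who regards $\ba$ and $\ba'$ as equally likely, whatever $\sigma$ is, and who learns $t_1,x_1,t_2,x_2,\dots$ in that order. Let $(1+y_i)/2$ be her posterior on $\ba$ after seeing $x_i$, with $y_0=0$. Write $\E_{\ba}$ and $\E_{\ba'}$ for expectations given the profile, and $\E=(\E_{\ba}+\E_{\ba'})/2$ for hers.

\begin{lem}\label{lem_belief}
There are random variables $c_i$, each known to the observer before she sees $x_i$, such that
\begin{enumerate}[(i)]
\item $y_i=\tanh(c_i+b\zeta_i+b\zeta_i')$;
\item $\sum_i\E_{\ba}[\xi_i^2]\le p(1-p)$ and $\sum_i\E_{\ba'}[\xi_i'^2]\le q(1-q)$;
\item $D^2\le\sum_i\E[(y_i-\tanh c_i)^2]$.
\end{enumerate}
\end{lem}

Part (i) says that a ballot is informative only insofar as it is influential. Part (ii) says that total influence is limited by the chance that the election goes wrong. Part (iii) says that a responsive election needs informative ballots.

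\subsection{Analysis}
\begin{thm}\label{thm_main}
Fix any $n$, any institution, any $\sigma$ and any voting equilibrium. Let $\ba,\ba'$ be in the support of $\sigma$, and let $\bar v>0$ bound $|v(\ba,t)|$ and $|v(\ba',t)|$ for every type that pays attention. Suppose that either
\begin{enumerate}[(a)]
\item $v(\ba,t)\ge0\ge v(\ba',t)$ for every type that pays attention; or
\item each $X_i=\{0,1\}$, $f$ is nondecreasing, and $w(\ba)+w(\ba')=1$.
\end{enumerate}
Then
\[w(\ba)-w(\ba')\le\tanh\left(\frac{\bar v}{2\mu}\right).\]
Equality holds only if the ballot of one fixed voter determines the winner with probability one.
\end{thm}

Case (a) allows every institution and requires that attentive voters agree on the direction of their interests, though not on its intensity. Case (b) allows arbitrary preferences. It covers majority rule with spatial voters when $\ba$ and $\ba'$ are mirror images and the equilibrium is symmetric. There, the expressive continuum of Hu and Li has responsiveness one for every $\mu$ whenever one candidate is closer to the center.

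The bound is attained by a \emph{single voter}, meaning the institution in which one voter names the winner and the other ballots are ignored. If his stake $v(\ba)$ is distributed symmetrically about zero, then $\overline m=1/2$ solves \eqref{eq_logit}, and
\begin{equation}\label{eq_single}
w(\ba)=\frac12+\frac12\tanh\left(\frac{v(\ba)}{2\mu}\right).
\end{equation}

The core of the proof is the following inequality. If $|\zeta+\zeta'|\le1$ and $y=\tanh(c+b\zeta+b\zeta')$, then for every $c$,
\[(y-\tanh c)^2\le2\sinh^2b\,\left[(1+y)\zeta^2+(1-y)\zeta'^2\right].\]
When $p+q=1$, it applies to every ballot with $b=\bar v/2\mu$. Lemma \ref{lem_belief} then gives $D^2\le(1-D^2)\sinh^2b$, that is, $D\le\tanh b$. When $p+q\ne1$, one ballot can carry more influence than this inequality permits, and the proof must weight the two profiles unequally.

\paragraph{The optimal electorate} Call the prior \emph{symmetric} if voters have common preferences and $v(\ba)$ is distributed symmetrically about zero and is not identically zero. This is the case when $u(a)=u(-a)$ and the candidates use mirror-image strategies under which $u(a_\beta)$ is not constant.

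\begin{cor}\label{cor_one}
Suppose voters have common preferences and the prior is symmetric. Among all institutions and voting equilibria, a single voter maximizes the expected utility from the winning policy. For each $n$, he also maximizes the sum of voters' payoffs net of attention costs. Both maxima are attained only if one voter's ballot determines the winner.
\end{cor}

Equal treatment costs nothing: the decisive voter can be drawn by lot, provided that the lot is drawn before attention is paid.

\paragraph{Discipline} A single voter is also best at making candidates converge. Let voters have common preferences, with $u(a)=u(-a)$ strictly decreasing in $|a|$. Let $A_\alpha=-A_\beta$ and $a_1=\min A_\beta\ge0$. Suppose the candidates' types and payoffs are mirror images, and that every type weakly prefers winning with any of his policies to losing. Call $w$ \emph{symmetric} if $w(-a,a')+w(-a',a)=1$ for all $a,a'\in A_\beta$.

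\begin{cor}\label{cor_converge}
Under these assumptions, some institution has an equilibrium of the election game with symmetric $w$ in which all types propose $\pm a_1$ if and only if
\begin{equation}\label{eq_converge}
\frac{u_+(a_1,t)-u_-(-a_1,t)}{2}\ \ge\ \frac{u_+(a,t)-u_-(-a_1,t)}{1+\exp\big((u(a_1)-u(a))/\mu\big)}
\end{equation}
for every type $t$ of candidate $\beta$ and every $a\in A_\beta$. In that case, a single voter sustains such an equilibrium.
\end{cor}

\subsection{Discussions}
\paragraph{Lopsided priors} Theorem \ref{thm_main} holds for every prior, but Corollary \ref{cor_one} does not. Let there be two profiles, with $\sigma(\ba)=10^{-4}$, and let $\beta$ win only if both of two voters support him. Suppose each does so with probability $3/4$ at $\ba$ and $1/100$ at $\ba'$, hence with unconditional probability $r=.010074$. By Lemma \ref{lem_logit}, this is an equilibrium for the common stakes
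\[\frac{v(\ba)}{\mu}=\frac43\left(\logit\frac34-\logit r\right)\approx7.58,\qquad \frac{v(\ba')}{\mu}=100\left(\logit\frac1{100}-\logit r\right)\approx-.745,\]
where $\logit x=\log\frac{x}{1-x}$. The expected gain over always electing $\alpha$ is positive, about $3.5\times10^{-4}\mu$. A single voter would always elect $\alpha$, because the prior mean of $\exp(v/\mu)$ is about $.67<1$ \citep[Lemma 1]{huli}. The pair does better because a ballot matters only when the other voter has already seen favorable evidence.

\paragraph{Attention function} The exact bound is specific to mutual information. The results of \cite{martinelli} show that no bound below one holds for costs that are sufficiently flat at the uninformative signal.

\section{Sequential Institutions}\label{sec_seq}
\subsection{Setup}
A \emph{sequential institution} runs for $n$ stages. At each stage, it calls a voter who has not yet been called and sends him a message from a finite set. Both choices may depend, possibly at random, on the earlier calls, messages and ballots. The voter sees the message for free and then chooses an attention strategy over a finite set of ballots. After the last stage, the winner is drawn from a lottery that depends on all calls, messages and ballots. The institution learns about the profile only through ballots.

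An \emph{information set} $\iota$ consists of a voter, his message and his type. In a voting equilibrium, the strategy at each information set that is reached maximizes the voter's expected utility less $\mu$ times the mutual information, both computed under his posterior at $\iota$.

Null messages give the baseline model. Other messages can report polls, disclose earlier votes, or conceal a voter's place in the order, as in \cite{gsz}. Ballots can again be plans for later rounds of voting. The substantive restriction is that each voter attends once.

\subsection{Equilibrium Analysis}
For $b>0$, let
\[\varepsilon(b)=\min\left\{\sinh^2b,\ \frac{b^2}{4\sinh^2b}\right\}.\]
This is at most $1/4$, and it vanishes as $b\to0$ and as $b\to\infty$.

\begin{thm}\label{thm_seq}
Fix any preferences, any $n$, any sequential institution, any $\sigma$ and any voting equilibrium. Let $\ba,\ba'$ be in the support of $\sigma$, let $\bar v>0$ bound the absolute stakes of all types at these profiles, and put $b=\bar v/2\mu$. Then $D=w(\ba)-w(\ba')$ satisfies
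\[D^2\le(1+\varepsilon(b))(1-D^2)\sinh^2b.\]
In particular, $|D|\le1.1\tanh b$ and $1-|D|\ge0.8\,(1-\tanh b)$.
\end{thm}

With $\varepsilon=0$, this would be the bound of Theorem \ref{thm_main}. Thus sequencing, secrecy and conflicting interests add little. Under the assumptions of Corollary \ref{cor_one}, for instance, every sequential institution incurs at least four fifths of a single voter's expected loss from electing the wrong candidate.

\paragraph{Attention-driven extremism} Return to the election game, with no assumption of symmetry. Let $u_c^*(t)=\max_{a\in A_c}u_+(a,t)$. A candidate who proposes $a$ makes the \emph{concession} $u_c^*(t)-u_+(a,t)$. Let $S$ be the largest value of $|u_c^*(t)-u_-(a_{-c},t)|$ over candidates, types and opposing policies. Let $\bar v>0$ bound all voters' absolute stakes at all profiles.

\begin{cor}\label{cor_extreme}
For every $n$ and every sequential institution, in every equilibrium of the election game, the winner's expected concession is at most
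\[2.2\,S\tanh\left(\frac{\bar v}{2\mu}\right)\le\frac{1.1\,S\,\bar v}{\mu}.\]
\end{cor}

As attention becomes costly, winners of each type implement their favorite policies with probability approaching one. Neither a larger electorate nor a reform of the rule can prevent this.

\subsection{Many Candidates}
Now let there be $M\ge2$ candidates. Exactly one, denoted $\theta$, offers the best policy, and each is equally likely to be that one. Every voter gains $k\mu>0$ if $\theta$ wins and nothing otherwise. Voters attend to $\theta$, and sequential institutions are defined as above. The \emph{accuracy} of an equilibrium is the probability that $\theta$ wins. A single voter has accuracy $e^k/(e^k+M-1)$.

Under \emph{voting by veto}, $M-1$ voters are called in turn. Each is shown the list of remaining candidates and strikes out one name.

\begin{thm}\label{thm_many}
\begin{enumerate}[(i)]
\item For every $n$ and every sequential institution, the accuracy $p$ of every voting equilibrium satisfies
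\[\log(pM)\le1+\int_p^1\frac{e^{kx}-1-kx}{x^2}\,dx.\]
\item Voting by veto has an equilibrium whose accuracy satisfies
\[e^{kp}\ge e^k-k\sum_{j=1}^{M-1}\frac1j.\]
\item Let $k\to\infty$ and $ke^{-k}\log M\to c\in(0,\infty)$. If $c>1$, the supremum of accuracy over all $n$, institutions and equilibria tends to zero. If $c<1$, the infimum of the error probability is
\[\frac{1+o(1)}{k}\log\frac1{1-c},\]
and the equilibrium in Part (ii) attains this expression.
\end{enumerate}
\end{thm}

For $k=5$ and $M=100$, a single voter is right $60$ percent of the time. Voting by veto is right more than $96$ percent of the time, and no institution reaches $97.5$ percent. The reason for the gain is that a veto is irreversible. Every voter is therefore nearly as pivotal as a single voter, while his task, to name one candidate who is not the best, is far easier. With two candidates there is only one name to strike, and voting by veto is the single voter.

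\section{Concluding Remarks}\label{sec_end}
With like-minded, instrumental and rationally inattentive voters who face a symmetric binary choice, the loss of incentives in a group always outweighs the averaging of errors, as long as attention precedes communication. Substantially greater responsiveness must come from something outside the model, such as expressive motives, rewards for informed ballots, free information or a different attention cost.

Two questions remain open. We do not know whether $\varepsilon(b)$ can be removed from Theorem \ref{thm_seq}. We also do not know the optimal institution for a fixed number $M\ge3$ of candidates and a fixed stake.

\appendix
\section{Omitted Proofs}\label{sec_proofs}
\subsection{Proofs of Section \ref{sec_eqm}}
\begin{proof}[Proof of Lemma \ref{lem_belief}]
Part (i): By Lemma \ref{lem_logit}, the same sequences of types and ballots have positive probability at both profiles, so $|y_i|<1$. The observer's log odds are $2\artanh y_i$. Seeing $t_i$ leaves them unchanged. For a type that pays attention, seeing $x_i$ adds
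\[\log\frac{m_i(x_i\mid\ba,t_i)}{m_i(x_i\mid\ba',t_i)}=\frac{v(\ba,t_i)g_i(x_i,\ba)-v(\ba',t_i)g_i(x_i,\ba')}{\mu}+C(t_i),\]
where $C(t_i)$ does not depend on $x_i$. This equals $2b(\zeta_i+\zeta_i')$ plus another function of $t_i$. For a type that pays no attention, the increment and $\zeta_i+\zeta_i'$ are both zero.

Part (ii): Given $\ba$, the variables $\xi_i=\E_{\ba}[Y\mid x_i]-p$ are independent with mean zero, and $\E_{\ba}[(Y-p)\xi_i]=\E_{\ba}[\xi_i^2]$. Hence
\begin{equation}\label{eq_bessel}
p(1-p)-\sum_i\E_{\ba}[\xi_i^2]=\E_{\ba}\Big[\Big(Y-p-\sum_i\xi_i\Big)^2\Big]\ge0.
\end{equation}
The same argument applies at $\ba'$.

Part (iii): Given the ballots, $Y$ is independent of the profile, so
\[\E[y_n(2Y-1)]=\tfrac12(2p-1)-\tfrac12(2q-1)=D.\]
Therefore $D^2\le\E[y_n^2]=\sum_i\E[(y_i-y_{i-1})^2]$, because $(y_i)$ is a martingale. Just before $x_i$ is seen, the conditional mean of $y_i$ is $y_{i-1}$, and $c_i$ is known. A conditional mean minimizes squared error, so $\E[(y_i-y_{i-1})^2]\le\E[(y_i-\tanh c_i)^2]$.
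\end{proof}

Since $\zeta_i$ and $\zeta_i'$ are known once $x_i$ is seen, Bayes' rule also gives
\begin{equation}\label{eq_bayes}
\E[(1+y_i)\zeta_i^2]=\E_{\ba}[\zeta_i^2],\qquad \E[(1-y_i)\zeta_i'^2]=\E_{\ba'}[\zeta_i'^2].
\end{equation}
For $b>0$, define $s(z)=\sinh^2(bz)/z^2$, with $s(0)=b^2$. This function is even and increases with $|z|$.

\begin{lem}\label{lem_point}
Let $c,\zeta,\zeta'$ be real and $\tau\in[0,1)$. Put $z=\zeta+\zeta'$ and $y=\tanh(c+bz)$. Then
\[(y-\tanh c)^2\le2s(z)\,e^{\tau^2+\tau\tanh(bz)}\left[\frac{(1+y)\zeta^2}{1-\tau}+\frac{(1-y)\zeta'^2}{1+\tau}\right].\]
\end{lem}

\begin{proof}
Write $\gamma=\tanh c$ and $h=\tanh(bz)$, and let $N$ be the term in square brackets. The identity $\tanh A-\tanh B=\sinh(A-B)/(\cosh A\cosh B)$ gives
\begin{equation}\label{eq_identity}
(y-\gamma)^2=(1-\gamma^2)(1-y^2)\sinh^2(bz).
\end{equation}
By the Cauchy--Schwarz inequality,
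\[z^2\le N\left(\frac{1-\tau}{1+y}+\frac{1+\tau}{1-y}\right)=\frac{2N(1+\tau y)}{1-y^2}.\]
Thus $(y-\gamma)^2\le2s(z)(1-\gamma^2)(1+\tau y)N$. By the addition formula, $y-h=\gamma(1-h^2)/(1+\gamma h)$, so $|y-h|\le|\gamma|(1+|h|)\le2|\gamma|$. Consequently
\[(1-\gamma^2)(1+\tau y)\le\exp\left(-\gamma^2+2\tau|\gamma|+\tau h\right)\le\exp\left(\tau^2+\tau h\right).\qedhere\]
\end{proof}

The next lemma chooses the weight $\tau$.

\begin{lem}\label{lem_weight}
Let $D=\tanh b$ and $0\le d\le1-D$. Put $\lambda=2b\coth b-2$ and $\tau=\lambda d/D$. Then $0<\lambda\le2b^2/3$, $\tau\le2/3$, and
\[s(z)\,e^{\tau\tanh(bz)}\le e^{b^2d^2/3}\sinh^2b\qquad\text{for all }z\in[-1-d,\,1-d].\]
\end{lem}

\begin{proof}
Let $\phi=\log s$. The product formula for $\sinh$ gives
\[\phi(z)=2\log b+2\sum_{j\ge1}\log\left(1+\frac{b^2z^2}{j^2\pi^2}\right),\qquad\text{so}\qquad \phi''\le4\sum_{j\ge1}\frac{b^2}{j^2\pi^2}=\frac{2b^2}{3}.\]
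Since $\phi'(0)=0$ and $\phi'(1)=\lambda>0$, we obtain $\lambda\le2b^2/3$ and
\[\phi(1\pm d)\le\phi(1)\pm\lambda d+b^2d^2/3.\]
Next, $b\le\sinh b\cosh b$ is equivalent to $\lambda\le2bD$. Hence
\[\tau\le2b(1-D)=\frac{4b}{1+e^{2b}}\le\frac{4b}{2+2b+2b^2}\le\frac23.\]
Finally, let $F(z)=\phi(z)+\tau\tanh(bz)$, and note that $\tau D=\lambda d$. On $[0,1-d]$ we have $F\le\phi(1-d)+\lambda d$. On $[-1,0]$ we have $F\le\phi(1)$. On $[-1-d,-1]$ we have $F\le\phi(1+d)-\lambda d$. Each bound is at most $\phi(1)+b^2d^2/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
Let $b_0=\bar v/2\mu$ and suppose $D\ge\tanh b_0$. We show that equality holds and that one ballot determines the winner.

The same ballots are cast at both profiles, so $p=1$ would force $q=1$. Thus $D<1$, and we may set $b=\artanh D\ge b_0$ in \eqref{eq_zeta}. Then
\begin{equation}\label{eq_scale}
|\zeta_i|\le(b_0/b)|\xi_i|,\qquad|\zeta_i'|\le(b_0/b)|\xi_i'|.
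\end{equation}

\emph{Step 1: The range of $\zeta_i+\zeta_i'$.} Let $d=p+q-1$. In case (a), exchanging the names of the candidates and the roles of the two profiles replaces $(p,q)$ with $(1-q,1-p)$. This preserves $D$ and the hypothesis, so we may assume $d\ge0$. In case (b), $d=0$. In both cases $d\le1-D$, because $p\le1$.

We have $\xi_i\in[-p,1-p]$ and $\xi_i'\in[-q,1-q]$. In case (a), $\zeta_i$ and $\zeta_i'$ are obtained by multiplying these by numbers in $[0,1]$, so
\[\zeta_i+\zeta_i'\in[-1-d,\,1-d].\]
In case (b), monotonicity gives $g_i(0,\ba)\le p\le g_i(1,\ba)$ and $g_i(0,\ba')\le q\le g_i(1,\ba')$. So $\xi_i\xi_i'\ge0$, and $|\zeta_i+\zeta_i'|\le|\xi_i|+|\xi_i'|=|\xi_i+\xi_i'|\le1$. This is the same range.

\emph{Step 2: Summing over voters.} Take $\lambda$ and $\tau$ from Lemma \ref{lem_weight}, and put $K=e^{\tau^2+b^2d^2/3}\sinh^2b$. Combining Lemmas \ref{lem_belief}--\ref{lem_weight} with \eqref{eq_bayes} and \eqref{eq_scale},
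\begin{align}
D^2&\le2K\left(\frac{b_0}{b}\right)^2\sum_i\left[\frac{\E_{\ba}[\xi_i^2]}{1-\tau}+\frac{\E_{\ba'}[\xi_i'^2]}{1+\tau}\right]\notag\\
&\le2K\left(\frac{b_0}{b}\right)^2\left[\frac{p(1-p)}{1-\tau}+\frac{q(1-q)}{1+\tau}\right]
=K\left(\frac{b_0}{b}\right)^2\frac{1-D^2-(1+2\lambda)d^2}{1-\tau^2}.\label{eq_chain}
\end{align}
The last step uses $4p(1-p)=1-(d+D)^2$, $4q(1-q)=1-(d-D)^2$ and $\tau D=\lambda d$.

Divide by $D^2=(1-D^2)\sinh^2b$, and note that $1/(1-D^2)=\cosh^2b$. Using $1-x\le e^{-x}$ and, since $\tau^2\le1/2$, $1/(1-\tau^2)\le e^{2\tau^2}$, we obtain
\[1\le\left(\frac{b_0}{b}\right)^2\exp\left(3\tau^2+\frac{b^2d^2}{3}-(1+2\lambda)d^2\cosh^2b\right).\]
Because $3\lambda\le2b^2\le2\sinh^2b$, we have $3\tau^2=3\lambda^2d^2\cosh^2b/\sinh^2b\le2\lambda d^2\cosh^2b$. Therefore
\[1\le\left(\frac{b_0}{b}\right)^2\exp\left(-d^2\left(\cosh^2b-\frac{b^2}{3}\right)\right).\]
As $\cosh^2b>b^2/3$ and $b\ge b_0$, this forces $b=b_0$ and $d=0$. Hence $D=\tanh b_0$.

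\emph{Step 3: Equality.} With $b=b_0$ and $d=0$, the two ends of \eqref{eq_chain} coincide. So \eqref{eq_bessel} is zero, and $Y=p+\sum_i\xi_i$ almost surely at $\ba$. If two of the independent variables $\xi_i$ were nonconstant, their sum with the others would take at least three values. Hence $Y$ is a function of one ballot at $\ba$. The same ballots are cast at every profile in the support of $\sigma$, so this is true at all of them.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_one}]
Up to a constant, the expected utility from the winning policy is $V=\sum_{\ba}\sigma(\ba)v(\ba)w(\ba)$. By symmetry,
\[V=\sum_{\nu>0}\Pr(v=\nu)\,\nu\,\big(\overline w(\nu)-\overline w(-\nu)\big),\]
where $\overline w(\nu)$ is the mean of $w$ over the profiles with stake $\nu$. By Theorem \ref{thm_main}(a), each difference is at most $\tanh(\nu/2\mu)$, with equality only if one ballot determines the winner. By \eqref{eq_single}, a single voter attains all these bounds.

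The sum of payoffs is $(n-1)V+\big(V-\mu\sum_iI(\ba;x_i\mid t_i)\big)$. Conditional independence and data processing give $\sum_iI(\ba;x_i\mid t_i)\ge I(\ba;Y)$. So the second term is at most $V-\mu I(\ba;Y)$, which is at most the optimal payoff of a single voter. He thus maximizes both terms, and any other maximizer must also maximize $V$ (for $n=1$, it must solve his problem, whose solution has winning probabilities \eqref{eq_single} by strict concavity in $\overline m$).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_converge}]
For $a\in A_\beta$ with $a>a_1$, let $\nu=u(a_1)-u(a)>0$. Theorem \ref{thm_main}(a) holds for each full-support distribution, and hence in the limit. It gives $w(-a,a_1)-w(-a_1,a)\le\tanh(\nu/2\mu)$. By symmetry, $w(-a_1,a_1)=1/2$ and $w(-a_1,a)\ge1/(1+e^{\nu/\mu})$. Since candidates weakly prefer winning, the deviation to $a$ is unprofitable only if \eqref{eq_converge} holds.

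Conversely, take a single voter and mirror-symmetric full-support distributions converging to $(-a_1,a_1)$. Along this sequence $w$ is given by \eqref{eq_single}, and \eqref{eq_converge} is exactly the condition that no deviation is profitable.
\end{proof}

\subsection{Proofs of Section \ref{sec_seq}}
Fix a voting equilibrium of a sequential institution. Let the \emph{record} list the calls, messages, types of called voters and ballots so far. We first note that the same records have positive probability at all profiles in the support of $\sigma$. Indeed, if a record ending at an information set $\iota$ has positive probability at every profile, then the posterior at $\iota$ has full support. By Lemma \ref{lem_logit}, the ballots cast there are the same at all profiles, and the claim follows by induction on the stage.

Let $\iota_j$ and $x_j$ be the information set and the ballot at stage $j$. Let $g(\iota,x,\ba)$ be the probability that $Y=1$ given that the profile is $\ba$, $\iota$ is reached and $x$ is cast there. Let $\overline g(\iota,\ba)$ be the same probability without conditioning on $x$. Define
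\[\xi_j=g(\iota_j,x_j,\ba)-\overline g(\iota_j,\ba),\]
and define $\xi_j'$ likewise at $\ba'$. Let $p_j^-$ and $p_j$ be the probabilities that $Y=1$ given $\ba$ and the record just before and just after $x_j$. At $\ba$, the sequence $p_0=p,\,p_1^-,\,p_1,\dots,p_n^-,\,p_n$ is a martingale in $[0,1]$.

\begin{lem}\label{lem_jensen}
For every convex function $\Gamma$, $\ \sum_j\E_{\ba}[\Gamma(\xi_j)]\le\sum_j\E_{\ba}[\Gamma(p_j-p_j^-)]$.
\end{lem}

\begin{proof}
Each information set $\iota$ is reached at most once, at a random stage $J$. Condition on the event that $\iota$ is reached and $x$ is cast there. The conditional mean of $p_J$ is $g(\iota,x,\ba)$. Given $\iota$ and $\ba$, the ballot is independent of the earlier record, so the conditional mean of $p_J^-$ is $\overline g(\iota,\ba)$. Apply Jensen's inequality, multiply by the probability of the event, and sum over $(\iota,x)$.
\end{proof}

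\begin{proof}[Proof of Theorem \ref{thm_seq}]
Let the observer of Section \ref{sec_belief} follow the record, and define $\zeta_j,\zeta_j'$ by \eqref{eq_zeta} for all types. Then $|\zeta_j|\le|\xi_j|\le1$ and $|\zeta_j'|\le|\xi_j'|\le1$.

Lemma \ref{lem_belief} remains true. Calls, messages and types are uninformative given the earlier record, and \eqref{eq_logit} holds at each information set that is reached. So Parts (i) and (iii), as well as \eqref{eq_bayes}, are proved as before. Part (ii) follows from Lemma \ref{lem_jensen} with $\Gamma(x)=x^2$ and the orthogonality of martingale increments.

Write $\varepsilon=\varepsilon(b)$ and $K=(1+\varepsilon)\sinh^2b$. We claim that if $|\zeta|,|\zeta'|\le1$ and $y=\tanh(c+b\zeta+b\zeta')$, then
\begin{equation}\label{eq_point2}
(y-\tanh c)^2\le2K\left[(1+y)\zeta^2+(1-y)\zeta'^2\right].
\end{equation}
Lemma \ref{lem_point} with $\tau=0$ gives this with $s(2)=(1+\sinh^2b)\sinh^2b$ in place of $K$. It remains to prove it with $\sinh^2b+b^2/4$ in place of $K$. Replacing $(c,\zeta,\zeta')$ with $(-c,-\zeta',-\zeta)$ if necessary, assume $y\ge0$. Since $\tanh$ is $1$-Lipschitz, \eqref{eq_identity} gives
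\begin{align*}
|y-\tanh c|&\le|\tanh(c+b\zeta)-\tanh c|+|y-\tanh(c+b\zeta)|\\
&\le b|\zeta|+\sqrt{1-y^2}\,|\zeta'|\sinh b.
\end{align*}
By the Cauchy--Schwarz inequality, the square of this is at most the bracket in \eqref{eq_point2} times $b^2/(1+y)+(1+y)\sinh^2b$. That factor is convex in $y\in[0,1]$. Its larger endpoint value is $b^2/2+2\sinh^2b$, which proves the claim.

Lemma \ref{lem_belief}, \eqref{eq_bayes} and \eqref{eq_point2} now give
\[D^2\le2K\,[\,p(1-p)+q(1-q)\,]\le K(1-D^2).\]
For the numerical bounds, let $L=\sinh^2b$, so that $\tanh^2b=L/(1+L)$ and $\varepsilon\le\min\{L,1/4\}$. Since $D^2\le K/(1+K)$,
\[\frac{D^2}{\tanh^2b}\le1+\frac{\varepsilon}{1+L+L\varepsilon}\le1+\frac{\varepsilon}{1+\varepsilon}\le1.2<1.1^2,\]
and
\[1-|D|\ge\frac{1}{1+K+\sqrt{K(1+K)}}\ge\frac{1}{1+\varepsilon}\cdot\frac{1}{1+L+\sqrt{L(1+L)}}=\frac{1-\tanh b}{1+\varepsilon}.\qedhere\]
\end{proof}

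\begin{proof}[Proof of Corollary \ref{cor_extreme}]
Theorem \ref{thm_seq} passes to limits, so any two values of $w$ differ by at most $\Delta=1.1\tanh(\bar v/2\mu)$. Let $w_c$ be candidate $c$'s winning probability. Suppose his type $t$ proposes $a$ with positive probability, and let $a^*$ attain $u_c^*(t)$. Taking expectations over the opponent's policy, the optimality of $a$ against $a^*$ rearranges to
\begin{multline*}
\E[w_c(a,a_{-c})]\,\big(u_c^*(t)-u_+(a,t)\big)\\
\le\E\big[\big(w_c(a,a_{-c})-w_c(a^*,a_{-c})\big)\big(u_c^*(t)-u_-(a_{-c},t)\big)\big]\le\Delta S.
\end{multline*}
Average over $(t,a)$ and add over the two candidates.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_many}]
Part (i): The state is now $\theta$. For each $\theta$, let $Y$ be the indicator that $\theta$ wins, and define $\xi_j$, $p_j^-$ and $p_j$ as above. The argument on supports and Lemma \ref{lem_jensen} are unchanged. Let $P_\theta$ be the law of the record and the winner in state $\theta$. Let $R$ be their law when each ballot is instead drawn from the unconditional distribution $\overline m(\cdot\mid\iota)$ at its information set. Write $p^\theta$ and $r^\theta$ for the probabilities that $\theta$ wins under $P_\theta$ and $R$. Then $\sum_\theta r^\theta=1$, and $p$ is the average of the $p^\theta$.

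\emph{Step 1: Information is bounded by influence.} Let $\Gamma(x)=e^{-kx}-1+kx$, which is convex. By \eqref{eq_logit},
\[\log\frac{m(x_j\mid\theta,\iota_j)}{\overline m(x_j\mid\iota_j)}=k\xi_j+\log\E_\theta[e^{-k\xi_j}\mid\iota_j].\]
Since $\E_\theta[\xi_j\mid\iota_j]=0$ and $\log x\le x-1$, the expectation of this is at most $\E_\theta[\Gamma(\xi_j)]$. The chain rule for relative entropy and Lemma \ref{lem_jensen} yield
\[\mathrm{KL}(P_\theta\,\|\,R)\le\sum_j\E_\theta[\Gamma(p_j-p_j^-)].\]

\emph{Step 2: A bound for all martingales.} On $[0,1]$, define
\[B(x)=x\int_x^1\frac{e^{kz}-1-kz}{z^2}\,dz\ge0.\]
Differentiation gives $B''=-\kappa$, where $\kappa(z)=k(e^{kz}-1)/z$ is positive and increasing on $\mathbb R$. So $B$ is concave. For $x,x'\in[0,1]$, in either order,
\begin{align*}
\Gamma(x'-x)&=\int_{x'}^{x}(z-x')\,\kappa(z-x')\,dz\\
&\le\int_{x'}^{x}(z-x')\,\kappa(z)\,dz=B(x)+B'(x)(x'-x)-B(x').
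\end{align*}
By the martingale property and concavity,
\[\E_\theta[\Gamma(p_j-p_j^-)]\le\E_\theta[B(p_j^-)-B(p_j)]\le\E_\theta[B(p_{j-1})-B(p_j)].\]
Summing over $j$ gives $\mathrm{KL}(P_\theta\,\|\,R)\le B(p^\theta)$.

\emph{Step 3: Accuracy requires information.} Data processing and $(1-x)\log(1-x)\ge-x$ give
\[\mathrm{KL}(P_\theta\,\|\,R)\ge p^\theta\log\frac{p^\theta}{r^\theta}-p^\theta.\]
Average over $\theta$. The log-sum inequality and the concavity of $B$ yield $p\log(pM)-p\le B(p)$. Since $p>0$ by the common support, we may divide by $p$.

\medskip
Part (ii): Define $\rho_1=1$ and $\rho_{j+1}=\rho_j\,j/(j+e^{-k\rho_j})$. Consider a voter who faces $j+1$ names. If $\theta$ is among them, let him strike it with probability $e^{-k\rho_j}/(j+e^{-k\rho_j})$ and each other name with probability $1/(j+e^{-k\rho_j})$. Otherwise let him choose uniformly. By induction, if $\theta$ is among $j$ remaining names, he wins with probability $\rho_j$.

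The strategies treat all names alike, so each voter's unconditional choice is uniform. When $\theta$ is on his list, his payoff is $0$ if he strikes $\theta$ and $k\mu\rho_j$ otherwise. When $\theta$ is not, his payoff is $0$. His strategy thus satisfies \eqref{eq_logit} and is optimal by Lemma \ref{lem_logit}. The accuracy is $\rho_M$. Since $0\le\rho_j-\rho_{j+1}\le e^{-k\rho_j}/j$,
\[e^{k\rho_j}-e^{k\rho_{j+1}}\le ke^{k\rho_j}(\rho_j-\rho_{j+1})\le k/j.\]
Sum over $j<M$.

\medskip
Part (iii): Let $c>1$. If $p\ge\delta>0$ along a subsequence of equilibria, Part (i) gives
\[\log M\le1-\log\delta+\int_\delta^1e^{kx}x^{-2}\,dx=(1+o(1))\,e^k/k,\]
which contradicts $c>1$.

Let $c<1$. By Part (ii), voting by veto achieves $e^{-k(1-p)}\ge1-c-o(1)$. Any sequence of equilibria that is at least as accurate has $p\to1$. For such a sequence, Part (i) gives
\[\log(pM)-1\le\frac{e^k-e^{kp}}{kp^2}.\]
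Multiplying by $kp^2e^{-k}$ yields $e^{-k(1-p)}\le1-c+o(1)$. The two bounds give the stated error probability.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Al-Najjar and Smorodinsky(2000)]{as} Al-Najjar, N. I., and R. Smorodinsky (2000): ``Pivotal players and the characterization of influence,'' \emph{Journal of Economic Theory}, 92, 318--342.
\bibitem[Burkholder(1984)]{burkholder} Burkholder, D. L. (1984): ``Boundary value problems and sharp inequalities for martingale transforms,'' \emph{Annals of Probability}, 12, 647--702.
\bibitem[Caplin et al.(2019)]{cdl} Caplin, A., M. Dean, and J. Leahy (2019): ``Rational inattention, optimal consideration sets, and stochastic choice,'' \emph{Review of Economic Studies}, 86, 1061--1094.
\bibitem[Downs(1957)]{downs} Downs, A. (1957): \emph{An Economic Theory of Democracy}, Harper.
\bibitem[Gerardi and Yariv(2008)]{gy} Gerardi, D., and L. Yariv (2008): ``Information acquisition in committees,'' \emph{Games and Economic Behavior}, 62, 436--459.
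\bibitem[Gersbach et al.(2020)]{gmt} Gersbach, H., A. Mamageishvili, and O. Tejada (2020): ``Appointed learning for the common good: Optimal committee size and efficient rewards,'' CEPR Discussion Paper 15311.
\bibitem[Gershkov and Szentes(2009)]{gsz} Gershkov, A., and B. Szentes (2009): ``Optimal voting schemes with costly information acquisition,'' \emph{Journal of Economic Theory}, 144, 36--68.
\bibitem[Grossman and Stiglitz(1980)]{gs} Grossman, S. J., and J. E. Stiglitz (1980): ``On the impossibility of informationally efficient markets,'' \emph{American Economic Review}, 70, 393--408.
\bibitem[Hamilton(1788)]{hamilton} Hamilton, A. (1788): \emph{The Federalist}, No.~76.
\bibitem[Hu and Li(2019)]{huli} Hu, L., and A. Li (2019): ``The politics of attention,'' arXiv:1810.11449.
\bibitem[Koriyama and Szentes(2009)]{ks} Koriyama, Y., and B. Szentes (2009): ``A resurrection of the Condorcet jury theorem,'' \emph{Theoretical Economics}, 4, 227--252.
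\bibitem[Li and Hu(2022)]{lihu} Li, A., and L. Hu (2022): ``Electoral accountability and selection with personalized information aggregation,'' arXiv:2009.03761.
\bibitem[Mailath and Postlewaite(1990)]{mp} Mailath, G. J., and A. Postlewaite (1990): ``Asymmetric information bargaining problems with many agents,'' \emph{Review of Economic Studies}, 57, 351--367.
\bibitem[Martinelli(2006)]{martinelli} Martinelli, C. (2006): ``Would rational voters acquire costly information?'' \emph{Journal of Economic Theory}, 129, 225--251.
\bibitem[Mat\v{e}jka and McKay(2015)]{mm} Mat\v{e}jka, F., and A. McKay (2015): ``Rational inattention to discrete choices: A new foundation for the multinomial logit model,'' \emph{American Economic Review}, 105, 272--298.
\bibitem[Mat\v{e}jka and Tabellini(2021)]{mt} Mat\v{e}jka, F., and G. Tabellini (2021): ``Electoral competition with rationally inattentive voters,'' \emph{Journal of the European Economic Association}, 19, 1899--1935.
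\bibitem[Mueller(1978)]{mueller} Mueller, D. C. (1978): ``Voting by veto,'' \emph{Journal of Public Economics}, 10, 57--75.
\bibitem[Mukhopadhaya(2003)]{mukho} Mukhopadhaya, K. (2003): ``Jury size and the free rider problem,'' \emph{Journal of Law, Economics, and Organization}, 19, 24--44.
\bibitem[Persico(2004)]{persico} Persico, N. (2004): ``Committee design with endogenous information,'' \emph{Review of Economic Studies}, 71, 165--191.
\bibitem[Sims(2003)]{sims} Sims, C. A. (2003): ``Implications of rational inattention,'' \emph{Journal of Monetary Economics}, 50, 665--690.
\end{thebibliography}
\end{document}
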